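# Inferring an Isomorphism from Samples That May Lie

Claude

*Autonomous unpublished manuscript*

The data complexity of inferring an isomorphism between two sets of size $n$ is determined when as many as $e$ of the samples may be false. With chosen samples the requirement is shown to be exactly $N(n,e+1)+e$, where $N(n,d)$ is the least length of a binary code with $n$ words and distance $d$. Thus a code which merely detects $e$ errors, followed by one sample per lie, corrects them. With random samples the average requirement against the worst liar is exactly $2e$ more than the average time needed to generate such a code. One polynomial time algorithm attains both values for all $n$ and $e$. Two batches of questions are shown to come within a constant of the minimum, the constant depending only on $e$.

## 1. INTRODUCTION

An inference algorithm which trusts its data can be defeated by a single false observation. Flanagan (1986) studied the inference of an isomorphism from subsets and their images. He found that $\lceil\log n\rceil$ chosen samples are needed, or about $2\log n$ random ones (logarithms are binary). He also observed that a teacher who knows the isomorphism is no faster than an investigator who does not. This paper asks what becomes of these results when some samples are false.

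Flanagan's game makes the question concrete. A hidden wiring connects $n$ switches one-to-one to $n$ lights. In each trial the switches are set, either by us or at random by a monkey. Suppose now that we cannot see the lights, and must rely on an assistant to say which came on. In at most $e$ trials the assistant may name any set of lights he pleases. How many trials reveal the wiring?

The obvious method gives each switch a word of a code with distance $2e+1$. We show that distance $e+1$ is enough. A lie which is noticed leaves the reports unbalanced, and the imbalance points to a trial that is certain to contradict a specific earlier one. The results are collected in Table 1, where $T_d$ is the number of random trials needed for every two switches to have been set differently $d$ times.

**Table 1.** The last column is for fixed $e$, up to $O(1)$.

| Settings chosen by | Trials required | Growth |
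|---|---|---|
| Investigator, one batch | $N(n,2e+1)$ | $\log n+e\log\log n$ |
| Adaptive investigator, or teacher | $N(n,e+1)+e$ | $\log n+\lfloor e/2\rfloor\log\log n$ |
| Investigator, two batches | at most $N(n,e+1)+c(e)$ | $\log n+\lfloor e/2\rfloor\log\log n$ |
| Monkey | $\mathbb E T_{e+1}+2e$ | $2\log n+e\log\log n$ |
| Monkey whose settings the liar foresees | $\mathbb E T_{2e+1}$ | $2\log n+2e\log\log n$ |

The first and last rows are elementary and are included for comparison. The other three are the main results.

The closest earlier problem is the Rényi–Ulam game, surveyed by Pelc (2002). It is our game with only one light reported and only its switch sought. It requires $\log n+e\log\log n+O(1)$ questions (Berlekamp, 1968; Spencer, 1992), so adaptivity saves only a constant there. Two-batch strategies for it were given by Cicalese, Mundici, and Vaccaro (2002) and by Ellis and Nyman (2009). Without lies, the monkey's problem goes back to Rényi (1961).

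Tandon, Tan, and Varshney (2019) recover a permutation of codewords under random noise, and Bakirtas and Erkip (2022) do so when an adversary deletes columns. Neither model has adaptive questions. Lies have also been studied in learning partitions (DePavia *et al.*, 2023) and linear orders (Alon, Moran, and Moran, 2026). I have found no earlier treatment of the present game.

## 2. DEFINITIONS, NOTATION, AND TERMINOLOGY

Throughout, $n\ge2$, and an *isomorphism* is a bijection from the $n$ switches to the $n$ lights. A *sample* is a pair $(X,Y)$, where the *question* $X$ is a set of switches and the *answer* $Y$ is a set of lights. An isomorphism $G$ *fits* the sample if $G(X)=Y$, and *fails* it otherwise. Given samples $(X_1,Y_1),\dots,(X_m,Y_m)$, let $L(G)$ be the set of indices of those which $G$ fails.

The *row* of a switch $x$ is the binary word whose $j$th digit is 1 when $x\in X_j$. The row of a light is defined in the same way from the $Y_j$. Note that the rows of $x$ and $G(x)$ can differ only in positions belonging to $L(G)$. A question *separates* two switches if it contains exactly one of them. The *distance* of a sequence of questions is the least Hamming distance between the rows of two switches. The shortest sequence of distance at least $d$ therefore has length $N(n,d)$.

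Let $J$ be a set of indices and $v\in\{0,1\}^J$ a *pattern* on $J$. Write $P_v$ for the set of switches, and $Q_v$ for the set of lights, whose rows agree with $v$ on $J$. An isomorphism fits all the samples in $J$ exactly when it maps each $P_v$ onto $Q_v$. We call $J$ *consistent* if such an isomorphism exists, that is, if $|P_v|=|Q_v|$ for all $v$. An inconsistent set has a *surplus pattern*, one with $|P_v|>|Q_v|$. Two samples *conflict* if no isomorphism fits both.

On a consistent set of samples, Flanagan's algorithm LEARN computes the nonempty pairs $(P_v,Q_v)$. If the distance is at least 1 these are pairs of singletons, and they describe the only isomorphism that fits.

## 3. OVERVIEW OF THE INFERENCE MODEL

An isomorphism $F$ is hidden, and the numbers $n$ and $e$ are known. A sample which $F$ fails is a *lie*, and the others are *true*. There are at most $e$ lies. The liar knows $F$, and chooses each answer after seeing the current question and all earlier ones.

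An isomorphism $G$ is a *candidate* if $|L(G)|\le e$. We say that $F$ is *learned* when it is the only candidate. An algorithm that is never wrong cannot stop earlier.

An *investigator* chooses each question from the preceding samples. A *teacher* may use $F$ as well, and so knows which answers were lies.

## 4. INFERENCE DEDUCTIONS

Take $n=4$ and $e=1$, and suppose we have read

$$(\{1,2\},\{1,2\}),\qquad(\{1,3\},\{1,3\}),\qquad(\{1,4\},\{2,3\}).$$

The switches have rows $111,100,010,001$, and the lights have rows $110,101,011,000$. One sample must be a lie. No two of them conflict, so the lie could be any of the three.

Observe, however, that the row of switch 1 belongs to no light. If we ask $\{1\}$, then whichever light is named will disagree with switch 1 on some earlier sample. The answer $\{2\}$, for example, conflicts with the second sample. The lie is then one of these two samples, and we need not know which. The first and third samples are true, and they give

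$$F=\{(1,2),(2,1),(3,4),(4,3)\}.$$

Two general rules will be used repeatedly.

**Lemma 1.** *If the questions have distance at least $d$ and $G\ne H$, then $G(X_j)\ne H(X_j)$ for at least $d$ indices $j$. Each such index lies in $L(G)\cup L(H)$.*

*Proof.* Choose a light $y$ with $G^{-1}(y)\neq H^{-1}(y)$. At least $d$ questions separate these two switches. For each of them, $y$ lies in exactly one of $G(X_j)$ and $H(X_j)$, so these sets cannot both equal $Y_j$. ∎

The second rule is the familiar parity argument for null designs (see Frankl and Pach, 1983).

**Lemma 2.** *If $J$ is a minimal inconsistent set, its surplus patterns are either all the patterns of even weight or all those of odd weight. In particular $|J|\le\log n+1$.*

*Proof.* Put $\delta(v)=|P_v|-|Q_v|$. Removing any one index from $J$ leaves a consistent set, so $\delta(v)+\delta(v')=0$ whenever $v$ and $v'$ differ in one position. Hence $\delta$ is a constant on one parity class and the opposite constant on the other. The constant is not zero, since $J$ is inconsistent. Each of the $2^{|J|-1}$ surplus patterns belongs to at least one switch, so $2^{|J|-1}\le n$. ∎

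## 5. OVERVIEW OF THE ALGORITHM

The algorithm is shown in Fig. 1. It first collects an error-detecting code (lines 1–2). It then uses later samples only to remove earlier ones (lines 3–6), and finally hands the survivors to LEARN (line 7). Discarding both members of a conflicting pair is an old device, familiar from the majority vote algorithm of Boyer and Moore (1991).

```
Algorithm REPAIR

1. Read samples until the questions have distance e+1
2. K = the set of samples read
3. While K is inconsistent {
4.     Read (X,Y)                    Never added to K
5.     If (X,Y) conflicts with a member of K
6.         Delete one such member from K }
7. Run LEARN on K and output the result
```

**Figure 1**

Line 1 is implemented by keeping the distance between each two switches. Consistency is tested by sorting the rows. Each step therefore takes time polynomial in $n$ and the number of samples.

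## 6. OPERATION OF THE ALGORITHM

**Lemma 3.** *REPAIR makes no more deletions than there are lies, and the questions in $K$ always have distance at least 1. If it terminates, then $F$ is learned and is the output.*

*Proof.* Suppose $c$ deletions have been made. Pair each deleted sample with the sample that caused its deletion. This gives $c$ disjoint conflicting pairs, all outside $K$. Every isomorphism fails at least one member of each pair. Applied to $F$, this shows that at least $c$ lies have been told, so $c\le e$. It also shows that a candidate fails at most $e-c$ members of $K$.

Each deletion lowers the distance by at most one, so $K$ has distance at least $e+1-c\ge1$. At termination, therefore, exactly one isomorphism $H$ fits all of $K$, and it is the output. By Lemma 1, any other isomorphism fails at least $e+1-c$ members of $K$, and is not a candidate. Since $F$ is a candidate, $F=H$. ∎

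## 7. DATA EFFICIENCY

Flanagan, following Gold (1967), calls an algorithm *optimally data efficient* if no other algorithm stops sooner on any input. Here this means stopping as soon as $F$ is learned. Without lies, LEARN does this in polynomial time. With lies, the difficulty depends on their number.

**Theorem 1.** *There is an optimally data efficient algorithm which processes $m$ samples in time $(\log n+1)^e\,\mathrm{poly}(n,m,e)$. Unless $\mathrm P=\mathrm{NP}$, there is none which takes time $\mathrm{poly}(n,m,e)$.*

*Proof.* After each sample, grow a tree whose nodes are sets $A$ of indices, starting from the empty set. If the complement of $A$ is consistent, call $A$ a *good leaf*. If it is inconsistent and $|A|=e$, abandon $A$. Otherwise find a minimal inconsistent set $J$ in the complement, by removing indices one at a time, and give $A$ the children $A\cup\{j\}$ for $j\in J$. By Lemma 2 there are at most $(e+1)(\log n+1)^e$ nodes.

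For any $G$, the set $L(G)$ meets every inconsistent set. Thus a candidate $G$ has a path from the root to a good leaf contained in $L(G)$. Its unwanted samples need not all lie in that leaf, so we run the search once more for each of the following tests. First search as above, and let $H$ be any isomorphism fitting the complement of a good leaf. One exists, and it is a candidate. Then, for each switch $x$ and each light $y\ne H(x)$, search again with the additional sample $(\{x\},\{y\})$, which may belong to $J$ but may not be put into $A$.

Such a search finds a good leaf exactly when some candidate maps $x$ to $y$. Indeed, a good leaf supplies such a candidate. Conversely, for such a candidate $G$ the set $L(G)$ meets every $J$ in an original sample, and so leads to a good leaf. Hence $F$ is learned exactly when all these searches fail, and then $F=H$.

For the second claim we reduce from the NP-complete problem of vertex cover. Take a graph on $e$ vertices, none isolated, and an integer $k<e$. For each ordered pair $(u,v)$ of adjacent vertices, create a *block* of two switches $a_{uv},b_{uv}$, and two lights with the same names. Present the following samples:

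1. For each block, $e+1$ copies of $(\{a_{uv},b_{uv}\},\{a_{uv},b_{uv}\})$.
2. $e-k$ copies of $(S,S)$, where $S$ is the set of all the $a_{uv}$.
3. For each vertex $w$, the question $\{a_{uv}:w\in\{u,v\}\}$ with the answer $\{a_{wv}:v\text{ adjacent to }w\}\cup\{b_{uw}:u\text{ adjacent to }w\}$.

The first group forces a candidate either to fix or to swap each block. Fixing block $(u,v)$ makes it fail the sample of $v$, and swapping the block makes it fail the sample of $u$. There is no other way to fail a vertex sample. The identity fails exactly the $e$ vertex samples, so the input is legal with $F$ the identity.

Any other candidate fails the whole second group. It therefore fails at most $k$ vertex samples, and their vertices form a cover. Conversely, given a cover $C$ with $|C|\le k$, fix block $(u,v)$ when $v\in C$ and swap it otherwise. The result is a candidate, and it is not the identity because some vertex lies outside $C$. So an optimally data efficient algorithm stops within these samples exactly when there is no cover of size at most $k$. ∎

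REPAIR does not always stop at the earliest possible moment. Sections 8 and 10 show that it is nevertheless exactly optimal against the worst liar.

## 8. THE MINIMUM NUMBER OF SAMPLES REQUIRED

Our lower bounds use a standard strategy in liar games: tell the truth as long as possible, then change sides (compare DePavia *et al.*, 2023).

**Lemma 4.** *Suppose the first $t$ samples are true, and at most $e$ of their questions separate the switches $a$ and $b$. Then the liar can keep $F$ from being learned until $e+1$ further questions have separated $a$ and $b$.*

*Proof.* Let $G$ be $F$ with the images of $a$ and $b$ exchanged. Then $G(X)\ne F(X)$ exactly when $X$ separates $a$ and $b$. The liar answers $G(X)$ to the next $e$ such questions, and answers all others truthfully. Until one more separating question arrives, $F$ fails at most $e$ samples, and $G$ fails only the separating samples among the first $t$. Both are candidates. ∎

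**Theorem 2.** *The least number of samples with which an investigator can be sure of learning $F$ is*

$$N(n,e+1)+e.$$

*A teacher requires the same number. If all questions must be chosen in advance, the least number is $N(n,2e+1)$.*

*Proof.* Write $N=N(n,e+1)$. The investigator runs REPAIR, supplying a shortest sequence of distance $e+1$ in line 1. Whenever $K$ is inconsistent it has a surplus pattern $v$. By Lemma 3 the switches have distinct rows on $K$, so $P_v$ is a single switch $x$ and $Q_v$ is empty. The investigator asks $\{x\}$.

If the answer is not a singleton, it conflicts with every member of $K$. If it is $\{y\}$, then $y\notin Q_v$, so the rows of $x$ and $y$ differ at some $j\in K$. No isomorphism taking $x$ to $y$ fits sample $j$, and again there is a conflict. Thus every pass through the loop makes a deletion. By Lemma 3 there are at most $e$ passes, and $F$ is learned.

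For the lower bound, let the liar answer the first $N-1$ questions truthfully, whoever chooses them. Their distance is at most $e$, by the definition of $N$. By Lemma 4 at least $e+1$ more samples are needed.

Finally, consider questions chosen in advance. If their distance is at least $2e+1$, Lemma 1 shows that there cannot be two candidates. Otherwise at most $2e$ of them separate some pair $a,b$. Define $G$ as in Lemma 4, and divide these questions into two groups of size at most $e$. The liar answers one group according to $G$ and all other questions truthfully. Both $F$ and $G$ remain candidates. ∎

The proof shows that if only $f$ lies are actually told, at most $N+f$ samples are used. It also shows that teaching and investigating remain equally fast in the presence of lies, although the questions can no longer be fixed beforehand.

The Hamming bound and BCH codes give, for fixed $d$,

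$$N(n,d)=\log n+\lfloor(d-1)/2\rfloor\log\log n+O(1)$$

(MacWilliams and Sloane, 1977). This accounts for the first two rows of Table 1. For one lie a parity check suffices, and the minimum is $\lceil\log n\rceil+2$.

For example, let $n=2^{20}$ and $e=1,2,3$. Then $N(n,e+1)=21,25,26$, so the whole wiring is found in $22,27,29$ trials. Someone who follows a single light needs at least $25,29,33$ trials to find its switch, by Berlekamp's bound $n\sum_{i\le e}\binom mi\le2^m$.

When $e$ is large, $N(n,e+1)$ is not known in general, and Theorem 2 shows that the two problems are equivalent. In particular, suppose a fixed fraction $\beta$ of $m$ samples may be lies. The Gilbert–Varshamov and Plotkin bounds then show that $n$ can be exponential in $m$ exactly when $\beta<1/3$. For questions chosen in advance the threshold is $1/4$.

## 9. CONSTRUCTING A LEARNING SEQUENCE IN TWO BATCHES

The investigator of Theorem 2 may wait for answers $e+1$ times. We now show that he can keep almost all of his saving if he sends two lists of questions, the second chosen after the first is answered. The number of candidates left by the first list need not be bounded in terms of $e$. The length of the second list nevertheless can be.

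**Theorem 3.** *For each $e\ge1$ there is a constant $c(e)=(e+1)^{O(e)}$ such that, for every $n$, two batches of sizes $N(n,e+1)$ and at most $c(e)$ suffice to learn $F$.*

The first batch is a shortest sequence of distance $e+1$. Until the last step of the proof, rows, candidates, and consistency refer to this batch alone. The plan is to find boundedly many questions such that any two candidates predict different answers to one of them.

Let $\mathcal A$ be the family of sets of at most $e$ indices whose complements are inconsistent. If $G$ and $H$ are distinct candidates, then

$$L(G)\cap L(H)\in\mathcal A.\tag{1}$$

For otherwise some isomorphism $G'$ would have $L(G')\subseteq L(G)\cap L(H)$, and Lemma 1 would give both $G'=G$ and $G'=H$.

Fix an ordering of the minimal inconsistent sets. For $A\in\mathcal A$, let $J(A)$ be the first one disjoint from $A$. Order $\mathcal A$ so that $A$ precedes $A'$ whenever $J(A)$ comes strictly *after* $J(A')$. If a set $S$ of indices is disjoint from some member of $\mathcal A$, let $\alpha(S)$ be the first such member. Define

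$$\mathcal A_k=\{\alpha(S):|S|\le k\},\qquad U_k=\bigcup_{A\in\mathcal A_k}A .$$

Both increase with $k$. The *level* of a set $J$ of the form $J(A)$ is the least $k$ such that $J=J(A')$ for some $A'\in\mathcal A_k$.

The $\mathcal A_k$ are weighted representative families, as used by Fomin *et al.* (2016). Their size is controlled by the following theorem of Frankl (1982). Suppose $|A_i|\le e$, $|S_i|\le k$, and $A_i\cap S_i=\emptyset$ for $1\le i\le r$, while $A_i\cap S_j\ne\emptyset$ for $i<j$. Then $r\le\binom{k+e}{e}$.

**Lemma 5.** *We have $|\mathcal A_k|\le(k+1)^e$. Every set $J=J(A)$ has a finite level, and if that level is at least $k$ then $|J\cap U_k|\ge k$.*

*Proof.* List $\mathcal A_k$ in order as $\alpha(S_1),\dots,\alpha(S_r)$, with each $|S_j|\le k$. The set $S_j$ misses the $j$th member and meets all earlier ones. Hence $r\le\binom{k+e}e\le(k+1)^e$.

Now suppose $S=J\cap U_k$ has at most $k$ elements. Since $A$ misses $S$, the set $A'=\alpha(S)$ exists, lies in $\mathcal A_k$, and is not later than $A$. So $J(A')$ is not earlier than $J$. On the other hand, $A'$ lies in $U_k$ and misses $J\cap U_k$, so it misses $J$. So $J(A')$ is not later than $J$. Therefore $J(A')=J$, and $J$ has level at most $k$.

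Taking $k\ge|J|$ shows that the level is finite. If the level is at least $k\ge1$, the same argument with $k-1$ gives $|J\cap U_{k-1}|\ge k$, and hence $|J\cap U_k|\ge k$. ∎

*Proof of Theorem 3.* Let $k_0$ be the least integer greater than $e+1$ for which

$$\sum_{k\ge k_0}(k+1)^{5e^2}\,2^{e+1-k}<1.\tag{2}$$

Then $k_0=O(e^2\log(e+1))$. For each set $J$ of level less than $k_0$, choose a surplus pattern $w$ on $J$ and put the question $P_w$ on a list. By Lemma 5 there are at most $k_0^e$ such questions. All the remaining levels will be served by a single question.

A *job of level $k$*, where $k\ge k_0$, is a pair $(J,B)$ in which $J$ has level $k$, $B\subseteq U_k-J$, and $|B|\le e$. Its *window* is $W=(J\cup U_k)-B$. Since $|U_k|\le e(k+1)^e$, the number of jobs of level $k$ is at most

$$(k+1)^e\bigl(1+e(k+1)^e\bigr)^e\le(k+1)^{3e^2}.$$

We claim that each job can be given a surplus pattern on its window so that any two of these patterns differ in more than $2e$ common positions.

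Treat the jobs in order of nondecreasing level. For the next job $(J',B')$, choose a surplus pattern $v$ on $J'$ uniformly at random. By Lemma 2, the digits of $v$ on any proper subset of $J'$ are independent and uniform. Consider an earlier job, of level $k$. Its window contains all but at most $e$ elements of $U_k$, so by Lemma 5 it contains at least $k-e$ elements of $J'$. Look at $k-e-1$ of these. The probability that $v$ differs from the earlier pattern in at most $2e$ of them is at most

$$2^{-(k-e-1)}\sum_{i\le2e}\binom{k-e-1}{i}\le(k+1)^{2e}\,2^{e+1-k}.$$

By (2), some $v$ avoids this event for every earlier job. Now $|P_v|-|Q_v|$ is the sum of the corresponding differences over all extensions of $v$ to the new window. So one of these extensions is a surplus pattern, and we choose it. This proves the claim.

Let $Z$ be the union of the sets $P_w$ over the patterns $w$ given to the jobs, and add $Z$ to the list.

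We show that distinct candidates $G$ and $H$ differ on some listed question. Put $A=L(G)\cap L(H)$ and $J=J(A)$, as (1) permits, and let $k$ be the level of $J$. If $k<k_0$, let $W=J$, let $w$ be the pattern chosen for $J$, and let $X=P_w$. Otherwise let $W$ and $w$ be the window and pattern of the job $(J,A\cap U_k)$, and let $X=Z$. In both cases $W$ is disjoint from $A$.

Since $|P_w|>|Q_w|$, some $x\in P_w$ has $y=G(x)\notin Q_w$. The rows of $x$ and $y$ differ at some $j\in W$. Thus $j\in L(G)$, and since $j\notin A$ we have $j\notin L(H)$. The switch $x'=H^{-1}(y)$ therefore agrees with $y$ at $j$, and so $x'\notin P_w$.

Moreover the rows of $x$ and $x'$ differ only within $L(G)\cup L(H)$, which has at most $2e$ elements. When $X=Z$, the claim then shows that $x'$ does not have the pattern of any other job. In both cases $x'\notin X$. Hence $y$ lies in $G(X)$ but not in $H(X)$.

The second batch asks each listed question $e$ times, so its size is at most $e(k_0^e+1)=(e+1)^{O(e)}$. Any two candidates left by the first batch differ on at least $e+1$ of its questions, and on at least $e$ questions of the second. Between them they fail at least $2e+1$ samples, so they cannot both remain candidates. ∎

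## 10. THE AVERAGE NUMBER OF SAMPLES REQUIRED

Now let the monkey choose the questions. In every trial he turns on each switch independently with probability $p$, where $0<p<1$. Flanagan's case is $p=1/2$. A question separates two given switches with probability

$$s=2p(1-p).$$

Let $T_d$ be the first time at which the questions have distance $d$. Its expectation is finite, since each pair of switches is separated $d$ times in expected time $d/s$.

The monkey cannot aim at a surplus pattern. However, he exposes any given lie at least as often as he separates two given switches. The reason is the one behind the random test of Freivalds (1977).

**Lemma 6.** *Let $(X',Y')$ be a lie and let $X$ be a random question. Then $(X,F(X))$ conflicts with $(X',Y')$ with probability at least $s$.*

*Proof.* If $|X'|\ne|Y'|$ the conflict is certain. Otherwise $X'$ and $X''=F^{-1}(Y')$ are distinct sets of equal size. Choose $a\in X'-X''$ and $b\in X''-X'$. If there is no conflict, then

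$$|X\cap X'|=|F(X)\cap Y'|=|X\cap X''|.$$

Fix the settings of all switches other than $a$ and $b$. The equation then prescribes a single value for $\mathbf 1_{a\in X}-\mathbf 1_{b\in X}$. This variable takes the values $-1,0,1$ with probabilities $s/2,\,1-s,\,s/2$. As $s\le1/2$, none of these exceeds $1-s$. ∎

**Theorem 4.** *For all $n$, $e$, and $p$, the average number of random samples required to learn $F$ against the worst liar is exactly*

$$\mathbb E\,T_{e+1}+\frac es .$$

*REPAIR uses at most this number on average against every liar. For $p=1/2$ and fixed $e$, the value is $\mathbb E T_{e+1}+2e=2\log n+e\log\log n+O(1)$.*

*Proof.* Line 1 of REPAIR reads $T_{e+1}$ samples. At the start of each pass through the loop, $K$ is inconsistent and so contains a lie. Let $j$ be the first one. Call the pass *productive* if its question $X$ is such that $(X,F(X))$ conflicts with sample $j$. The index $j$ is determined before $X$ is drawn. By Lemma 6, each pass is therefore productive with probability at least $s$, conditional on everything before it.

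We charge each productive pass to a lie. If the new sample is a lie, charge it. If the new sample is true, it conflicts with sample $j$, so line 6 makes a deletion. The deleted sample conflicts with a true sample and is thus a lie. Charge that one.

New samples never enter $K$ and deleted samples never return, so no lie is charged twice. There are consequently at most $e$ productive passes. If $M$ is the number of passes, then

$$s\,\mathbb E M=s\sum_{i\ge1}\Pr\{M\ge i\}\le\sum_{i\ge1}\Pr\{\text{pass $i$ occurs and is productive}\}\le e.$$

With Lemma 3 this proves the upper bound.

For the lower bound, let the liar tell the truth before time $T=T_{e+1}$. He recognizes this time when he sees $X_T$. He then chooses two switches separated by exactly $e$ of the first $T-1$ questions; they are necessarily separated by $X_T$. By Lemma 4 with $t=T-1$, he can delay learning until they have been separated $e$ more times after time $T$. This takes $e/s$ samples on average.

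It remains to estimate $\mathbb E T_d$ for $p=1/2$ and fixed $d$. The expected number of pairs of switches at distance less than $d$ after $t$ questions is

$$\mu_t=\binom n2\,2^{-t}\sum_{i<d}\binom ti .$$

The events for two different pairs are independent, because the corresponding differences of rows modulo 2 are independent. The inequalities of Markov and Chebyshev therefore give

$$\Pr\{T_d>t\}\le\mu_t,\qquad\Pr\{T_d\le t\}\le1/\mu_t .$$

At $t_0=\lfloor2\log n+(d-1)\log\log n\rfloor$, the number $\mu_{t_0}$ lies between two positive constants. For large $n$ we have $\mu_{t+1}\le\frac23\mu_t$ whenever $t\ge\log n$, while $T_d<\log n$ is impossible. Summing the two geometric tails gives $\mathbb E T_d=t_0+O(1)$. Take $d=e+1$. ∎

It matters that the liar cannot foresee the monkey. If he can, the last paragraph of the proof of Theorem 2 shows that he can delay learning until time $T_{2e+1}$, and no longer. This is the last row of Table 1.

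## 11. CONCLUSIONS

The number of samples needed to infer an isomorphism despite $e$ lies has been expressed exactly, both for chosen and for random samples. In each case one first pays for a code which detects $e$ errors. Each lie then costs only the time needed to separate one given pair of switches: one sample for an investigator, and two on average for a fair monkey. A single polynomial time algorithm achieves both values, although stopping at the earliest moment on every input is NP-hard.

The saving comes from the fact that every switch must be accounted for by some light. A detected lie then leaves a switch without a partner, and that switch supplies the next question.

Two batches retain the saving up to a constant $c(e)$. Theorem 2 shows that $c(e)\ge e$, and whether $c(e)=O(e)$ is possible remains open.
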